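# Joint location of input/output and supply points among barriers: a constant-factor approximation for arbitrary flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

A shop floor contains fixed facilities, each a simple rectilinear polygon and a barrier to rectilinear travel. Each facility needs one or two input/output (I/O) points on its perimeter, any number of supply points are to be located, and the flows among facilities and supply points are arbitrary. We give a randomized algorithm that runs in expected polynomial time and whose expected transportation cost is within an absolute constant factor of the optimum. The best earlier guarantee known to us is logarithmic. For rectangular facilities without supply points, we obtain the factor 2 when whole perimeters are available, and show that this case is already APX-hard. It becomes exactly solvable when the wall of each I/O point is prescribed. For rectangles of bounded aspect ratio, with no flow between supply points, we give a polynomial-time approximation scheme.

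**Scope and purpose**

When departments exchange material, the best place for one department's door depends on the doors of the others, and every department obstructs the traffic. This paper provides worst-case guarantees for choosing all doors and supply points together. The main proof uses the obstruction itself: because facilities cannot be crossed, a linear programming solution can be rounded with bounded loss.

**Keywords:** I/O point location, Multifacility minisum location, Barriers, Facility layout, Metric labeling, Approximation algorithms

## 1. Introduction

Material in a plant must travel around departments and machines, and it enters each of them at an I/O point. Larson and Sadiq [1] studied rectilinear location among barriers, and Savas et al. [2] allowed the new facility to be a barrier itself. Wang, Bhadury and Nagi [3] made the I/O points of the existing facilities decision variables as well. In their model a single supply facility is one end of every flow, so once it is placed, each remaining I/O point can be chosen separately. They proposed non-rectangular shapes and several supply facilities as the next steps. Enumerating placements, however, takes time exponential in the number of supply facilities. Moreover, the I/O points cease to be independent as soon as departments ship to one another.

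For general interdepartmental flows, Montreuil and Ratliff [4] gave a linear programming model with unobstructed rectilinear distances. For distances that respect the departments, Kim and Kim [5] developed a branch and bound method, and Arapoglu et al. [6] compared heuristic and exact methods. These works give no polynomial-time guarantee for barrier distances.

The problem is a special case of *metric labeling*. The algorithm of Kleinberg and Tardos [7], with the tree embeddings of [8], therefore approximates it within a logarithmic factor. We know of no better earlier bound, and general metric labeling admits no constant factor unless P = NP [9]. A constant is known when all I/O points are fixed in advance, since the problem is then *0-extension* [10] in a planar metric [11,12].

This paper proves the following results.

* For facilities of any simple rectilinear shape, any number of supply points and arbitrary flows, there is a constant-factor approximation (Theorem 3). This is the main result. The constant is large and we do not optimize it.
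* For rectangles without supply points, the problem is polynomially solvable with prescribed walls, and has a 2-approximation with whole perimeters available (Theorem 1).
* For rectangles of bounded aspect ratio and no flow between supply points, there is a polynomial-time approximation scheme (Theorem 4).
* Even without supply points, the problem is APX-hard for rectangles and strongly NP-hard for squares (Theorem 5).

We round the linear program of Chekuri et al. [13], which assigns a probability distribution to each point. One would like to sample all these distributions together so that every pair pays only a constant times its own optimal transportation cost. For arbitrary distributions in the plane this is impossible [14,15]. We show that it is possible for distributions on the perimeters of barriers (Theorem 2). The reason is that three barriers cannot all touch three disjoint connected regions. Hence a distribution that is close to those of two other facilities is close to a distribution on just two points. The random partitions that exploit this fact follow the Lipschitz extension methods of Lee and Naor [12] and Lang and Schlichenmaier [16].

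Section 2 states the model. Sections 3, 4 and 5 treat, in turn, rectangles, general shapes and supply points. Section 6 gives the approximation scheme, Section 7 proves the lower bounds, and Section 8 concludes.

## 2. Problem formulation

The floor is an axis-parallel rectangle. It contains facilities, which are simple rectilinear polygons with disjoint interiors. Facilities may touch. A *feasible path* consists of horizontal and vertical segments, stays on the floor, and avoids the interior of every facility. Let $d(p,q)$ be the length of a shortest feasible path from $p$ to $q$.

Let $T\neq\emptyset$ index the I/O points, at most two per facility. Each $i\in T$ has a *permitted set*: a nonempty finite union of points and closed segments on the perimeter of its facility. Let $S$ index the supply points. They may be placed anywhere on the floor outside the interiors of the facilities. Points may coincide.

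Put $V=T\cup S$. Each unordered pair $u,v\in V$ has a flow $w_{uv}\ge0$. Movement inside a facility is not charged, so $w_{uv}=0$ for two I/O points of the same facility. All data are integers. The problem is to choose permitted positions $p_v$ so as to

$$\text{minimize}\quad Z(p)=\sum_{\{u,v\}}w_{uv}\,d(p_u,p_v).\tag{1}$$

Denote the optimal value by $Z^*$.

Draw horizontal and vertical *grid lines* through the vertices of the floor and the facilities, and through the endpoints of the pieces of the permitted sets. Delete the portions outside the floor or in the interior of a facility. What remains is a connected plane graph $G$ of polynomial size. The following is a standard grid reduction (compare [1,3]).

**Lemma 1.** *Between two nodes, the least total, horizontal and vertical lengths of a feasible path are each attained by a path of $G$. Some optimal solution of (1) uses only nodes.*

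**Proof.** Let $U$ be uniform on $(0,1)$. If $x$ lies between consecutive grid abscissas $x'<x''$, round it to $x'$ when $x<x'+U(x''-x')$, and to $x''$ otherwise. This map is nondecreasing and preserves each $x$ in expectation. It therefore preserves each difference $|x_1-x_2|$ in expectation. Round ordinates in the same way.

Every point moves to a corner of the smallest closed grid cell containing it, where edges and nodes also count as cells. The free floor and the permitted sets are unions of closed cells. Hence permitted positions become permitted nodes, and feasible segments become paths of $G$. Horizontal and vertical lengths are unchanged in expectation, so for each of the stated objectives some outcome is no worse than the original. ∎

For probability distributions $\mu,\nu$ on the nodes, a *plan* is a joint distribution with marginals $\mu$ and $\nu$. Let $W(\mu,\nu)$ be the least expected distance under a plan. This is the usual transportation metric. Consider the relaxation [13]

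$$\text{minimize}\quad\sum_{\{u,v\}}w_{uv}\,W(\mu_u,\mu_v),\tag{2}$$

where $\mu_v$ ranges over distributions on the nodes permitted for $v$. With the plans as additional variables, (2) is a linear program of polynomial size. Its value is at most $Z^*$.

A *family* is a finite indexed collection of distributions, possibly with repetitions. A *$C$-coupling* of a family $(\mu_v)$ is a collection of jointly distributed random nodes $p_v$ such that $p_v$ has distribution $\mu_v$ and

$$\mathbf E\,d(p_u,p_v)\le C\,W(\mu_u,\mu_v)\qquad\text{for all }u,v.\tag{3}$$

If $(\mu_v)$ solves (2), then any random permitted positions satisfying (3) have expected cost at most $CZ^*$.

## 3. Solution procedure for rectangular facilities

In this section all facilities are rectangles and $S=\emptyset$. To *clamp* a path to a rectangle is to replace each coordinate by the nearest value in that rectangle's range. Clamping increases neither horizontal nor vertical length. Since clamping to the floor preserves avoidance of the facilities, we may ignore the boundary of the floor.

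Let $d_x(p,q)$ and $d_y(p,q)$ be the least horizontal length and the least vertical length of a feasible path from $p$ to $q$. Let $\Delta x$ and $\Delta y$ be the absolute coordinate differences. We use a theorem of de Rezende et al. [17]: among pairwise disjoint axis-parallel rectangles, any two points are joined by a shortest feasible path that is monotone in $x$ or in $y$.

**Lemma 2.** *If the closed rectangles are pairwise disjoint, then $d=d_x+d_y$. Moreover, for each pair of points, $d_x=\Delta x$ or $d_y=\Delta y$.*

**Proof.** Suppose that no $y$-monotone feasible path joins $p$ and $q$. Apply the cited theorem after multiplying all abscissas by $\varepsilon>0$. It shows that an $x$-monotone path minimizes the vertical length plus $\varepsilon$ times the horizontal length. Letting $\varepsilon\to0$, we see that the least vertical length of an $x$-monotone path is $d_y$. Thus $d_x=\Delta x$ and $d=\Delta x+d_y$. The case with no $x$-monotone path is symmetric.

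Now suppose that both kinds of path exist, with $q$ to the northeast of $p$, say. Let $\Gamma_1$ start at $p$ and go up whenever possible, and otherwise right. Let $\Gamma_2$ go right whenever possible, and otherwise up. The horizontal pieces of $\Gamma_1$ run along bottom walls. An $x$-monotone path from $p$ to $q$ can cross neither these pieces upward nor the vertical pieces leftward. Hence $q$ is on $\Gamma_1$ or to its right. Similarly, $q$ is on or above $\Gamma_2$.

An unbounded feasible staircase going down and left from $q$ must therefore meet $\Gamma_1\cup\Gamma_2$. This gives a path from $p$ to $q$ of length $\Delta x+\Delta y$. ∎

**Lemma 3.** *Let $I,J$ be feasible horizontal or vertical segments, each ordered by increasing coordinate. If $p\le p'$ on $I$ and $q\le q'$ on $J$, then*

$$d(p,q)+d(p',q')\le d(p,q')+d(p',q).\tag{4}$$

**Proof.** We may assume that the rectangles are disjoint. Otherwise move every wall inward by a small $\varepsilon$. Distances do not increase. A shortest grid path in the new layout becomes feasible in the old one when the grid lines are moved back, and its length changes by $O(\varepsilon)$. Thus (4) passes to the limit.

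If $I$ is vertical and $J$ horizontal, then $d_x(p,q)$ does not depend on $p\in I$, and $d_y(p,q)$ does not depend on $q\in J$. By Lemma 2, (4) is an equality.

By symmetry it remains to treat two vertical segments. Here $d_x$ is constant on $I\times J$. If $d_x>\Delta x$ or $d_x=0$, then $d_y=\Delta y$ for every pair, and (4) follows from the convexity of the absolute value. Otherwise $d_x=\Delta x>0$. By Lemma 2, shortest paths from $p$ to $q'$ and from $p'$ to $q$ are then $x$-monotone. They cross the same strip with their ends in opposite order, so they meet. Exchanging their tails gives (4). ∎

**Algorithm 1.**

*Step 1:* Solve (2).

*Step 2:* For each $i$, find a wall of its facility whose expected distance $e_i$ from a $\mu_i$-distributed node is least. Move all the mass to its nearest point on that wall, obtaining $\mu_i'$.

*Step 3:* For a common $U\in(0,1)$, place each $i$ at the $U$-quantile of $\mu_i'$ along its wall. Return the best solution over all $U$.

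Only polynomially many solutions occur in Step 3, so the algorithm is deterministic and polynomial.

**Theorem 1.** *Let the facilities be rectangles and let $S=\emptyset$. If each permitted set lies in a single wall, Algorithm 1 is exact. If each permitted set is a whole perimeter, it returns a solution of cost at most $2Z^*$.*

**Proof.** Inequality (4) is the Monge condition, under which matching equal quantiles is an optimal plan [18]. For uniform $U$, Step 3 is therefore a 1-coupling of $(\mu_i')$. In the first case $\mu_i'=\mu_i$, and we are done.

In the second case, let $i,j$ belong to different facilities $F,F'$. These are separated by a vertical or horizontal line, say with $F$ on the left. Let $\sigma$ be the right wall of $F$ and $\sigma'$ the left wall of $F'$. Take a feasible path from $p\in\partial F$ to $q\in\partial F'$. Clamp to $F$ its portion up to the first visit to the line through $\sigma$. The result is a path along $\partial F$ from $p$ to $\sigma$. Treat the portion after the last visit to the line through $\sigma'$ likewise. The two portions do not overlap, so

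$$d(p,q)\ge d(p,\sigma)+d(q,\sigma').$$

It follows that $W(\mu_i,\mu_j)\ge e_i+e_j$, and hence

$$W(\mu_i',\mu_j')\le e_i+W(\mu_i,\mu_j)+e_j\le2W(\mu_i,\mu_j).\qquad∎$$

## 4. I/O points on facilities of general shape

General facilities need not be separated by lines, so a different argument is required. It uses only two properties of $G$.

An *$r$-partition* of a family, with constants $(c,m)$, is a partition into parts of diameter at most $cr$ such that every subfamily of diameter at most $r$ meets at most $m$ parts. A family is *divisible* if it has an $r$-partition for every $r>0$, with bounded constants. We regard nodes as distributions with one atom.

**Property A.** *The node set of $G$ is divisible.*

For a graph excluding a fixed minor and any $r>0$, one can find in expected polynomial time clusters of diameter $O(r)$ such that every ball of radius $r$ lies in a cluster and every node lies in $O(1)$ clusters. See Filtser [19, Theorem 1], which improves on constructions based on [20]. Assign each node to a cluster containing its ball of radius $r$. All clusters assigned within a set of diameter at most $r$ contain that whole set, so there are $O(1)$ of them. As $G$ is planar, Property A follows.

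**Property B.** *There are constants $s,t$ such that no $t$ pairwise disjoint balls of $G$ all meet the permitted sets of the same $s$ I/O points.*

Here $s=5$ and $t=3$ suffice. Five I/O points involve at least three facilities. Put a new vertex inside each of three of them and join it to the nodes on that facility's perimeter. The graph remains planar, because $G$ does not enter the facilities. Balls are connected, so contracting three disjoint balls that each meet all three perimeters would give a $K_{3,3}$ minor.

In Sections 4 and 5, implicit constants depend only on those in Properties A and B, and on the number $k$ of atoms where it appears. We use only $k<t$. A function $\rho$ on a family is *Lipschitz* if $|\rho(\mu)-\rho(\nu)|\le W(\mu,\nu)$.

Fix distributions $(\mu_i)_{i\in T}$ on the permitted nodes, and assume for now that $|T|\ge s$. Let $\tau(i)$ be the least $r$ such that $W(\mu_i,\mu_j)\le r$ for at least $s$ indices $j\in T$, counting $i$. By the triangle inequality, $\tau$ is Lipschitz.

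**Lemma 4.** *For each $i\in T$ there is a distribution $\nu_i$ with fewer than $t$ atoms such that $W(\mu_i,\nu_i)\le2s\,\tau(i)$.*

**Proof.** Take $s$ indices $j$ as in the definition of $\tau(i)$. Let $R(x)$ be the least radius for which the ball about the node $x$ meets all their permitted sets. The $\mu_i$-expected distance to the permitted set of $j$ is at most $W(\mu_i,\mu_j)$. Hence the $\mu_i$-expectation of $R$ is at most $s\tau(i)$.

Scan the nodes in increasing order of $R$. Keep a node $x$ if its ball of radius $R(x)$ is disjoint from the balls already kept. By Property B, fewer than $t$ nodes are kept. Every node $x$ lies within $2R(x)$ of a kept node. Moving the mass at each $x$ to such a node gives $\nu_i$. ∎

We therefore study distributions with at most $k$ atoms, $k\ge2$. Suppose that $\mu$ has exactly $k$ atoms $x_j$, with masses $a_j$. Put

$$g_j=\min_{l\ne j}d(x_j,x_l),\qquad \rho_k(\mu)=\min_j a_jg_j .$$

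Let $\mu^-$ be obtained by moving an atom attaining this minimum onto its nearest neighbor. If $\mu$ has fewer than $k$ atoms, put $\rho_k(\mu)=0$ and $\mu^-=\mu$.

**Lemma 5.** *The function $\rho_k$ is Lipschitz, and $W(\mu,\mu^-)=\rho_k(\mu)$. Suppose that $\rho_k(\mu)>0$, that $\nu$ has at most $k$ atoms, and that $W(\mu,\nu)\le\rho_k(\mu)/8$. Then $\nu$ has $k$ atoms $x_j'$, with masses $a_j'$, such that*

$$d(x_j,x_j')\le \frac{W(\mu,\nu)}{a_j}\le\frac{g_j}{8},\qquad |a_j'-a_j|\le\frac{a_j}{7}.$$

**Proof.** Suppose that $\mu$ has $k$ atoms. In any set of fewer than $k$ nodes, some two atoms $x_j,x_l$ have the same nearest node. Transporting them to the set costs at least $\min(a_j,a_l)\,d(x_j,x_l)\ge\rho_k(\mu)$. Thus $\rho_k(\mu)$ is the distance from $\mu$ to the distributions with fewer than $k$ atoms, and $\mu^-$ attains it. This proves the first sentence.

Let $x_j'$ be an atom of $\nu$ nearest to $x_j$. Then

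$$a_jd(x_j,x_j')\le W(\mu,\nu)\le a_jg_j/8.$$

So the $x_j'$ are distinct and exhaust the atoms of $\nu$. For $l\ne j$, both $d(x_j,x_l')$ and $d(x_l,x_j')$ are at least $7g_j/8$. An optimal plan therefore carries total mass at most $a_j/7$ on these pairs, which bounds $|a_j'-a_j|$. ∎

We shall use the following *transfer rule*. If each member of a family lies within $br$ of an assigned member of a divisible family, where $b=O(1)$, then the first family has an $r$-partition. Indeed, it suffices to pull back a $(2b+1)r$-partition of the second.

**Lemma 6.** *Every family of distributions with at most $k$ atoms is divisible. So is $(\mu_i)_{i\in T}$.*

**Proof.** We use induction on $k$. The case $k=1$ is Property A, with constants $(c,m)$, say. Fix $r$. The members with $\rho_k(\mu)<8r$ have an $r$-partition, by the transfer rule applied to $\mu\mapsto\mu^-$. It remains to partition the members with $\rho_k\ge8r$.

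For each integer $e\ge1$ fix a $2^{e+2}r$-partition of the nodes. An atom whose mass is in $(2^{-e},2^{1-e}]$ receives a *tag*, consisting of $e$ and the part of that partition containing the atom. The *type* of a distribution is its set of tags.

A subfamily of diameter at most $r$ has at most $(2m)^k$ types. To see this, compare each member with one fixed member by Lemma 5. The mass $a_j'$ lies between $6a_j/7$ and $8a_j/7$, which allows at most two values of $e$. For each of them, $x_j'$ lies within $r/a_j\le2^{e+1}r$ of $x_j$, which allows at most $m$ parts.

Choose a node in the part of each tag. Let $\hat\nu$ be obtained from $\nu$ by moving every atom to the node of its tag. Each atom contributes at most $2^{1-e}\cdot c2^{e+2}r$ to the cost, so $W(\nu,\hat\nu)\le8kcr$. Within one type, the distributions $\hat\nu$ are supported on a common set of at most $k$ nodes. By linear programming duality, $W$ is there induced by a norm on a space of dimension less than $k$.

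Within each type, choose a maximal set of the $\hat\nu$ at mutual distances greater than $r$. Assign each $\nu$ to a chosen element within $r$ of $\hat\nu$. The resulting parts have diameter $O(r)$. For a subfamily of diameter at most $r$, the chosen elements that it uses within one type lie in a ball of radius $O(r)$. Comparing volumes shows that there are $O(1)$ of them. This completes the induction.

For $(\mu_i)_{i\in T}$, the indices with $\tau(i)\le r$ have an $r$-partition by Lemma 4 and the transfer rule. Make every other index a part by itself. A subfamily of diameter at most $r$ containing an index with $\tau(i)>r$ has fewer than $s$ members, so we again have an $r$-partition. ∎

The next lemma gives a random partition whose scale varies from member to member. It is a version of the Whitney-type constructions in [12,16], with the correlated sampling of [7].

**Lemma 7.** *Let $\rho\ge0$ be Lipschitz on a family, and let $0<\theta\le1$. Suppose that each layer $\{2^j\le\rho<2^{j+1}\}$, $j\in\mathbb Z$, has a $\theta2^j$-partition with constants $(c,m)$. Then the family has a random partition into groups such that:*

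*(i) each member with $\rho=0$ is alone;*

*(ii) each group $Q$ has diameter at most $2(c+1)\theta\min_Q\rho$;*

*(iii) for all members $u,v$,*

$$\max(\rho(u),\rho(v))\cdot\Pr[u,v\text{ are separated}]\le\frac{64m}{\theta}\,W(u,v).$$

**Proof.** Leave the members with $\rho=0$ alone. For pairs involving them, (iii) follows from the Lipschitz condition. For every other member $v$ and every part $P$ of every layer, put

$$\varphi_P(v)=\max\{0,\ \theta\rho(v)/8-W(v,P)\}.$$

If $\varphi_P(v)>0$ and $P$ belongs to layer $j$, the Lipschitz condition gives

$$\tfrac89\,2^j<\rho(v)<\tfrac{16}7\,2^j.\tag{5}$$

This allows at most two values of $j$. For each of them, the ball of radius $\theta\rho(v)/8$ about $v$ has diameter less than $\theta2^j$. Hence at most $2m$ of the numbers $\varphi_P(v)$ are nonzero.

Give $v$ the region $\Phi(v)=\{(P,z):0\le z<\varphi_P(v)\}$. Its total length is at least $\theta\rho(v)/8$. Draw a uniform point $(P,z)$ from the union of the regions of the unassigned members. Assign to $P$ every unassigned member whose region contains the point. Repeat until all are assigned, and let the members assigned to the same $P$ form a group. Each round assigns at least one member.

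By (5), a group assigned to a part of layer $j$ has diameter at most $(c+\frac47)\theta2^j$, and (ii) follows.

The first point that falls in $\Phi(u)\cup\Phi(v)$ is uniform in that set. If it falls in the intersection, $u$ and $v$ stay together. Therefore

$$\Pr[u,v\text{ are separated}]\le\frac{\sum_P|\varphi_P(u)-\varphi_P(v)|}{\theta\max(\rho(u),\rho(v))/8}.$$

The sum has at most $4m$ nonzero terms, each at most $2W(u,v)$. This proves (iii). ∎

Given $\rho$, call a subfamily $Q$ *tight* if $\min_Q\rho>0$ and its diameter is at most $\frac18\min_Q\rho$.

**Lemma 8.** *Let $\rho\ge0$ be Lipschitz on a divisible family. Suppose that each member $\mu$ has a companion distribution within $O(\rho(\mu))$ of it. If the companions have an $O(1)$-coupling, and so does every tight subfamily, then so does the whole family.*

**Proof.** Apply Lemma 7 with $\theta=1/(16(c+1))$, so that every group is tight or a singleton. Independently, sample the coupling of the companions. In each group choose a representative. Draw its node conditionally on the node of its companion, according to an optimal plan. Then draw the rest of the group from the group's coupling, conditionally on the representative's node.

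Condition on the partition. Every group has the joint distribution of its own coupling, so all marginals are correct. Two members $u,v$ of one group have expected distance $O(W(u,v))$.

The representative of the group of $u$ is within $\rho(u)/8$ of $u$, and its value of $\rho$ is at most $9\rho(u)/8$. Thus its companion is within $O(\rho(u))$ of $u$, both in $W$ and in the expected distance of the sampled nodes. If $u$ and $v$ are separated, passing through the two companions bounds their expected distance by

$$O\big(W(u,v)+\rho(u)+\rho(v)\big).$$

Averaging over the partition and using Lemma 7(iii) gives $O(W(u,v))$. ∎

Two elementary couplings will handle the tight subfamilies. Better bounds are known [7,15], but these suffice.

**Lemma 9.** *(a) A family with at most $s$ members has an $s$-coupling. (b) A family supported on a common set of $k$ nodes has a $k^2$-coupling.*

**Proof.** (a) Take a minimum spanning tree of the family under $W$. Sample one member and proceed outward, using an optimal plan on each edge. The tree path from $u$ to $v$ has fewer than $s$ edges, each of length at most $W(u,v)$.

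(b) Run Kruskal's algorithm on the $k$ nodes. Keep each component as a list, and concatenate lists when components merge. The first component containing both $x$ and $y$ has diameter at most $(k-1)d(x,y)$, and it contains every node between them in the final list. The distance $d'$ measured along that list therefore satisfies $d\le d'\le k^2d$. Since $d'$ is a metric on a line, a common uniform quantile gives an optimal $d'$-plan for every pair. ∎

**Lemma 10.** *Every family of distributions with at most $k$ atoms has an $O(1)$-coupling.*

**Proof.** The case $k=1$ is trivial. For $k\ge2$ we apply Lemma 8 with $\rho=\rho_k$ and companions $\mu^-$. By Lemma 6 and induction, it remains to couple a tight subfamily $Q$.

Fix $\mu\in Q$, with $x_j,a_j,g_j$ as above. By Lemma 5, each $\nu\in Q$ has atoms $x_j(\nu)$ within $g_j/8$ of $x_j$, with masses $a_j(\nu)\ge6a_j/7$. For $\nu,\nu'\in Q$ and $j\ne l$,

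$$\tfrac34\,d(x_j,x_l)\le d\big(x_j(\nu),x_l(\nu')\big)\le\tfrac54\,d(x_j,x_l).\tag{6}$$

Let $\bar\nu$ put mass $a_j(\nu)$ at $x_j$. Couple the distributions $\bar\nu$ by Lemma 9(b). When $\bar\nu$ receives $x_j$, give $\nu$ the node $x_j(\nu)$.

Let $(\pi_{jl})$ be an optimal plan from $\nu$ to $\nu'$, of cost $\omega$. Tightness gives $\omega\le a_jg_j/8$ for every $j$. By (6),

$$\sum_{l\ne j}\pi_{jl}\le a_j/6\le a_j(\nu)/2.$$

Hence $\pi_{jj}\ge a_j(\nu)/2$, and

$$\sum_j a_j(\nu)\,d\big(x_j(\nu),x_j(\nu')\big)\le2\omega.$$

This bounds the contribution of the outcomes in which $\nu$ and $\nu'$ receive the same index.

By (6), the same matrix $\pi$ transports $\bar\nu$ to $\bar\nu'$ at cost at most $4\omega/3$. Outcomes with different indices therefore contribute at most $\frac54k^2\cdot\frac43\omega$. The total is $O(\omega)$. ∎

**Theorem 2.** *Any distributions $(\mu_i)_{i\in T}$ on the permitted nodes of the I/O points have an $O(1)$-coupling. For rational distributions it can be sampled in expected polynomial time.*

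**Proof.** If $|T|<s$, use Lemma 9(a). Otherwise apply Lemma 8 with $\rho=\tau$ and the companions $\nu_i$ of Lemma 4. The family is divisible by Lemma 6, and the companions are coupled by Lemma 10. A tight subfamily containing $i$ has diameter less than $\tau(i)$. It thus has fewer than $s$ members, and Lemma 9(a) applies.

All the constructions are explicit. The inductions have bounded depth, and only the layers and values of $e$ that actually occur are needed. The conditional sampling in Lemma 8 is also efficient. The tree in Lemma 9(a) can be rooted at the representative, and the coupling in Lemma 9(b) has polynomially many outcomes. ∎

## 5. Simultaneous location of supply points and I/O points

The distributions of the supply points are unrestricted, so Theorem 2 does not apply to them. However, their marginals need not be preserved. As in algorithms for 0-extension [10,12], we attach each supply point to an I/O point. Lemma 6 is what keeps the loss constant.

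**Algorithm 2.**

*Step 1:* Solve (2). For $v\in V$ put $\rho(v)=\min_{i\in T}W(\mu_v,\mu_i)$.

*Step 2:* Partition $V$ by Lemma 7 with $\theta=1$. Each $i\in T$ is alone; put $f(i)=i$. In every other group choose a member, and let $f$ send the whole group to an index of $T$ nearest to that member under $W$.

*Step 3:* Independently, sample $(p_i)_{i\in T}$ by Theorem 2.

*Step 4:* Place each supply point $v$ at $p_{f(v)}$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every instance of (1), Algorithm 2 runs in expected polynomial time and returns a feasible solution of expected cost at most $CZ^*$.*

**Proof.** The function $\rho$ is Lipschitz. Layer $j$ lies within $2^{j+1}$ of the family $(\mu_i)_{i\in T}$, which is divisible by Lemma 6. By the transfer rule the layer has a $2^j$-partition, so Step 2 is valid.

Lemma 7(ii) gives $W(\mu_v,\mu_{f(v)})=O(\rho(v))$. If $u$ and $v$ are in one group, then $f(u)=f(v)$. Otherwise

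$$W(\mu_{f(u)},\mu_{f(v)})\le W(\mu_u,\mu_v)+O(\rho(u)+\rho(v)).$$

By Lemma 7(iii), $\mathbf E\,W(\mu_{f(u)},\mu_{f(v)})=O(W(\mu_u,\mu_v))$. Step 3 is independent of $f$, so Theorem 2 gives

$$\mathbf E\,d(p_u,p_v)=O(W(\mu_u,\mu_v)).$$

Multiply by $w_{uv}$ and sum. All positions are permitted, and every step takes expected polynomial time. ∎

The same proof applies to aisle networks that need not be planar.

**Corollary 1.** *Let travel take place on a connected undirected graph with positive edge lengths. Let each facility be a set of nodes with at most two I/O points, and let supply points use any node. Suppose that adding one vertex per facility, adjacent to its nodes, gives a graph with no $K_h$ minor. Then, for fixed $h$, Theorem 3 holds with a constant depending only on $h$.*

**Proof.** Property A holds by [19]. Property B holds with $s=2h$ and $t=h$, since $K_{h,h}$ has a $K_h$ minor. ∎

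We can also include the finite-size supply facility of [3], using a sliding argument like that of [2].

**Corollary 2.** *Theorem 3 remains true if one additional rectangular facility, of given dimensions and orientation, must be placed on the floor without overlap. This facility is a barrier to all flows, and its one or two I/O points may lie anywhere on its perimeter.*

**Proof.** Take any feasible placement and add the lines through its walls to the grid. By Lemma 1, choose optimal positions and paths on the enlarged grid. If neither vertical wall is on an old grid line, slide the two new vertical lines together, carrying positions and paths with them. Everything stays feasible up to and including the moment when one of them reaches an old line. The cost of the paths is affine in the displacement, so it does not increase in one of the two directions. Repeat for the horizontal lines.

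It therefore suffices to run Algorithm 2 on the polynomially many feasible placements having a vertical and a horizontal wall on old grid lines, and to keep the best result. ∎

## 6. Improvement by local exchanges

Layouts often impose a limit on aspect ratios. Assume in this section that the facilities are rectangles of aspect ratio at most $\alpha$, and that there is no flow between two supply points. Once the I/O points are placed, each supply point can then be optimized separately. Fix $0<\varepsilon\le1/8$ and put

$$K=e^{1/\varepsilon}/\varepsilon,\qquad b=\lceil 8\alpha^2(K+1)^2\rceil .$$

**Algorithm 3.**

*Step 1:* Choose any permitted nodes, and let $Z_0$ be their cost. Stop if $Z_0=0$.

*Step 2:* Consider every way of moving at most $b$ I/O points to permitted nodes and then placing each supply point at a best node. Adopt the cheapest resulting solution.

*Step 3:* Perform Step 2 a total of $\lceil2|V|\ln(Z_0/\varepsilon)\rceil$ times.

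For fixed $\alpha$ and $\varepsilon$ the running time is polynomial. As in geometric local search analyses [21,22], we compare the current solution with an optimal one through a random partition.

**Theorem 4.** *If the facilities are rectangles of aspect ratio at most $\alpha$ and there is no flow between supply points, Algorithm 3 returns a solution of cost at most $(1+17\varepsilon)Z^*$.*

**Proof.** Let $p$ be the current solution and $p^*$ an optimal solution on the nodes. Put

$$h_v=d(p_v,p_v^*),\qquad D_{uv}=d(p_u,p_v)+d(p_u^*,p_v^*).$$

Then $|h_u-h_v|\le D_{uv}$. For $Q\subseteq V$, let $p^Q$ agree with $p^*$ on $Q$ and with $p$ elsewhere. For any partition of $V$ into groups $Q$,

$$\sum_Q\big(Z(p^Q)-Z(p)\big)=Z^*-Z(p)+\sum_{\{u,v\}\text{ separated}}w_{uv}\big[d(p_u^*,p_v)+d(p_u,p_v^*)-D_{uv}\big].\tag{7}$$

By the triangle inequality, the bracket is at most $2\min(h_u,h_v)$.

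Leave each $v$ with $h_v=0$ alone. Divide the others into levels according to $\lfloor\varepsilon\ln h_v+U\rfloor$, with $U$ uniform on $(0,1)$. A level has the form $H\le h_v<e^{1/\varepsilon}H$. Subdivide it according to the positions $p_v$, using an independently and uniformly shifted square grid of side $KH$.

For a pair with $h=\min(h_u,h_v)>0$, the probability of different levels is at most $\varepsilon|\ln h_u-\ln h_v|\le\varepsilon D_{uv}/h$. Within one level, the probability of different squares is at most $d(p_u,p_v)/(KH)\le\varepsilon D_{uv}/h$. So for some partition the last sum in (7) is at most $4\varepsilon(Z(p)+Z^*)$.

Every group contains at most $b$ I/O points. Indeed, if $h_i\ge H$, the rectangle of $i$ has perimeter at least $2H$, so both its sides are at least $H/(2\alpha)$. It therefore contains a square of side $H/(2\alpha)$ containing $p_i$. For one group, these small squares lie in a square of side $(K+1)H$. Those of different facilities have disjoint interiors, so at most $4\alpha^2(K+1)^2$ facilities are involved.

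Thus Step 2 does at least as well as every $p^Q$. Put $\gamma=(1+4\varepsilon)/(1-4\varepsilon)\le1+16\varepsilon$. The right side of (7) is at most $-(1-4\varepsilon)(Z(p)-\gamma Z^*)$, and there are at most $|V|$ groups. While $Z(p)-\gamma Z^*$ is positive, each iteration therefore multiplies it by at most $1-1/(2|V|)$. The cost never increases, so at the end $Z(p)\le\gamma Z^*+\varepsilon$. Since costs are integers, the claim follows both when $Z^*=0$ and when $Z^*\ge1$. ∎

## 7. Limits of approximation

We now show that, unless P = NP, the constant factors above cannot be replaced by an approximation scheme, and Theorem 4 cannot be replaced by an exact polynomial algorithm.

**Theorem 5.** *Consider instances with rectangular facilities, one I/O point per facility, whole perimeters permitted, and no supply points. There is an $\varepsilon_0>0$ such that approximating (1) within $1+\varepsilon_0$ is NP-hard. Exact solution is strongly NP-hard even when all facilities are squares.*

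**Proof.** Maximum cut in cubic graphs is NP-hard to approximate within some constant factor greater than 1 [23]. Take such a graph on vertices $1,\dots,\ell$, and a width $0<\omega\le4$. On a sufficiently large floor, place the rectangles

$$R_j=[2j\omega,(2j+1)\omega]\times[0,4],\qquad j=1,\dots,2\ell.$$

Vertex $v$ owns $A_v=R_{2v-1}$ and $B_v=R_{2v}$. Mark two positions on each rectangle:

| | Position 0 | Position 1 |
|---|---|---|
| $A_v$ | left wall, height 1 | right wall, height 2 |
| $B_v$ | left wall, height 2 | right wall, height 3 |

For the moment, allow flows to fixed points, called *anchors*. Suppose also that the I/O points use marked positions $a_v,b_v\in\{0,1\}$.

The distance between marked positions of different rectangles is their horizontal separation plus a vertical term. For heights $y,y'$, this term is $|y-y'|$ if the positions face the same gap. Otherwise the path must pass above or below the row, and the term is $\min(y+y',8-y-y')$.

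Write $[\,\cdot\,]$ for an indicator. For $A_u,B_v$ with $u<v$, the vertical term is $3+[a_u\ne b_v]$. For $A_v,B_v$ it is $2+[a_v=b_v]-2a_v+2b_v$. Horizontal separations are affine in the binary variables.

Put flow 3 between $A_v$ and $B_v$. Put flow 1 between $A_u$ and $B_v$ for each edge $uv$ with $u<v$. The cost is

$$3\sum_v[a_v=b_v]+\sum_{\text{edges }uv,\ u<v}[a_u\ne b_v]\tag{8}$$

plus an affine function whose linear coefficients are bounded. Cancel each coefficient by a bounded flow to an anchor at one of the two marked positions of its rectangle.

Each $b_v$ occurs in at most three edge terms, so setting $b_v=1-a_v$ never increases (8). After this is done, (8) counts the edges not cut by $a$.

Next we force the marked positions. The two positions $p_0,p_1$ of a rectangle divide its perimeter into arcs of lengths $3+\omega$ and $5+\omega$. Let $z$ be the midpoint of the longer arc, and put

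$$\psi(p)=5d(p,p_0)+5d(p,p_1)+d(p,z).$$

By clamping, these distances are measured along the perimeter. Let $\delta\le9/2$ be the distance from $p$ to the nearer marked position. We have $\psi(p_0)=\psi(p_1)$. The excess $\psi(p)-\psi(p_0)$ equals $\delta$ on the shorter arc, and $10\min(\delta,1)-\delta\ge\delta$ on the longer arc.

Using anchors at $p_0,p_1,z$, add $M\psi$ to the cost, where the constant $M$ exceeds the total other flow at the I/O point. Moving the point to its nearer marked position then never increases the cost. Consequently the optimum is a known constant minus the size of a maximum cut. Any solution within an additive error of the optimum yields a cut within the same error.

Finally, replace each anchor by a square facility of side $\eta$, within $O(\eta)$ of the anchor and disjoint from all other facilities. Rerouting a path around one such square costs $O(\eta)$. Each distance thus changes by $O(\ell\eta)$. The total flow is $O(\ell)$, so an inverse polynomial $\eta$ makes the total change less than $1/4$.

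With $\omega=4$, all facilities are squares and the data scale to polynomially bounded integers. This proves strong NP-hardness. With $\omega=1/\ell$, all distances between I/O points are $O(1)$ before scaling, so $Z^*=O(\ell)$. A maximum cut has at least $3\ell/4$ edges. For large $\ell$, a $(1+\varepsilon)$-approximation of (1) therefore gives a cut of at least $1-O(\varepsilon)$ times the maximum. ∎

## 8. Conclusion

The joint location of I/O points and supply points among rectilinear barriers can be approximated within a constant factor for arbitrary flows. It has no polynomial-time approximation scheme unless P = NP. The upper bound rests on a property of barriers that may be useful elsewhere: distributions on their perimeters, at most two per barrier, can be sampled together with bounded loss for every pair.

Three questions remain. The constant in Theorem 3 is too large to be a practical guarantee, and the true gap of relaxation (2) is unknown. For rectangles with whole perimeters available and no supply points, the best possible factor lies between $1+\varepsilon_0$ and 2. Finally, our supply facilities are points, apart from the single rectangle of Corollary 2. Placing many finite-size facilities adds a packing problem that these methods do not address.

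## References

[1] S.-J. Wang, J. Bhadury and R. Nagi, Supply facility and input/output point locations in the presence of barriers. *Computers & Operations Research* **29** (2002), pp. 685–699.

[2] is cited in the text for finite-size placement: S. Savas, R. Batta and R. Nagi, Finite-size facility placement in the presence of barriers to rectilinear travel. *Operations Research* **50** (2002), pp. 1018–1031.

[3] R.C. Larson and G. Sadiq, Facility locations with the Manhattan metric in the presence of barriers to travel. *Operations Research* **31** (1983), pp. 652–669.

(Entries [1] and [3] are transposed relative to the text, where [1] denotes Larson and Sadiq and [3] denotes Wang, Bhadury and Nagi.)

[4] B. Montreuil and H.D. Ratliff, Optimizing the location of input/output stations within facilities layout. *Engineering Costs and Production Economics* **14** (1988), pp. 177–187.

[5] J.-G. Kim and Y.-D. Kim, A branch and bound algorithm for locating input and output points of departments on the block layout. *Journal of the Operational Research Society* **50** (1999), pp. 517–525.

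[6] R.A. Arapoglu, B.A. Norman and A.E. Smith, Locating input and output points in facilities design: a comparison of constructive, evolutionary, and exact methods. *IEEE Transactions on Evolutionary Computation* **5** (2001), pp. 192–203.

[7] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM* **49** (2002), pp. 616–639.

[8] J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences* **69** (2004), pp. 485–497.

[9] J. Chuzhoy and J. Naor, The hardness of metric labeling. *SIAM Journal on Computing* **36** (2007), pp. 1376–1386.

[10] G. Calinescu, H. Karloff and Y. Rabani, Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing* **34** (2005), pp. 358–372.

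[11] A. Archer, J. Fakcharoenphol, C. Harrelson, R. Krauthgamer, K. Talwar and É. Tardos, Approximate classification via earthmover metrics. *Proceedings of SODA* (2004).

[12] J.R. Lee and A. Naor, Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae* **160** (2005), pp. 59–95.

[13] C. Chekuri, S. Khanna, J. Naor and L. Zosin, A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics* **18** (2005), pp. 608–625.

[14] A. Naor and G. Schechtman, Planar earthmover is not in $L_1$. *SIAM Journal on Computing* **37** (2007), pp. 804–826.

[15] C.T. Li and V. Anantharam, Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388 (2019).

[16] U. Lang and T. Schlichenmaier, Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *International Mathematics Research Notices* (2005), pp. 3625–3655.

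[17] P.J. de Rezende, D.T. Lee and Y.F. Wu, Rectilinear shortest paths in the presence of rectangular barriers. *Discrete & Computational Geometry* **4** (1989), pp. 41–53.

[18] A.J. Hoffman, On simple linear programming problems. *Proceedings of Symposia in Pure Mathematics* **7** (1963), pp. 317–327.

[19] A. Filtser, On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060 (2024).

[20] P. Klein, S.A. Plotkin and S. Rao, Excluded minors, network decomposition, and multicommodity flow. *Proceedings of STOC* (1993), pp. 682–690.

[21] V. Cohen-Addad and C. Mathieu, Effectiveness of local search for geometric optimization. *Proceedings of SoCG* (2015); arXiv:1410.0553.

[22] Z. Friggstad, M. Rezapour and M.R. Salavatipour, Local search yields a PTAS for $k$-means in doubling metrics. *Proceedings of FOCS* (2016); arXiv:1603.08976.

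[23] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs. *Theoretical Computer Science* **237** (2000), pp. 123–134.
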